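# Lower bounds for finite labeled island particle models and the dimension of their limiting law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeled island particle algorithm uses $N_1$ islands of $N_2$ particles to approximate a random environment together with the conditional law of a process evolving in it. Ichard and Vergé bound its $\mathbb L^p$ error on Lipschitz functions by $C(N_1^{-1/2}+N_2^{-1/2})$. We determine when this order can be improved at large times, for $p\ge2$ and uniformly over Lipschitz test functions. Our models are time-homogeneous, with finitely many labels and states, and with positive kernels and potentials.

The first term is always sharp. The second is sharp if and only if the limiting distribution of the conditional law does not have full dimension. In full dimension it becomes $o(N_2^{-1/2})$, but it is never of smaller order than $N_2^{-1}$. Every exponent between $1/2$ and $1$ occurs. For a model with two labels, two states and a memory parameter $\lambda$, the rate depends on the arithmetic of $\lambda$. The second term has order $N_2^{-1/2}$ when $1/\lambda$ is the golden ratio, is $o(N_2^{-1/2})$ for every rational or transcendental $\lambda\in(1/2,1)$, and has order $N_2^{-1}$ when $\lambda=1/\sqrt2$.

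## Introduction

A process that evolves in an unknown environment, such as a vehicle in an uncertain wind, has a different conditional law for each history of that environment. Many quantities of interest are nonlinear functions of this law. One example is the payoff of the best decision that could be taken if the environment were revealed. To compute them, one needs the distribution of the pair formed by the environment and the conditional law. Del Moral [8] described this distribution as a Feynman-Kac flow on a space of probability measures.

Ichard and Vergé [16] approximate this flow with $N_1$ islands, each carrying a value of the environment, called its label, and $N_2$ particles. Their Theorems 3.1 and 3.2 bound the error on Lipschitz functions by $C(N_1^{-1/2}+N_2^{-1/2})$. The second theorem is uniform in time and assumes a minorization in distribution space. For a budget $N=N_1N_2$, these bounds give the rate $N^{-1/4}$. Crisan and Míguez [7] obtained fixed-time bounds of the same form for a static parameter.

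Some sufficient conditions for a better rate are known. For test functions that are affine in the conditional law, islands of any fixed size give a consistent method, as observed by Johansen, Whiteley and Doucet [17]. In static nested simulation, the rate $N^{-1/3}$ holds for smooth test functions [22] or under smoothness assumptions on the scenario density [13]. These results do not decide the question here. The test functions are only Lipschitz, and the relevant distribution is generated by the filtering recursion. It is a measure of the kind introduced by Blackwell [4], and such measures can be singular [2].

In this article we settle the question for time-homogeneous finite models with positive kernels and potentials. At time zero, a test function with a kink at a nondegenerate initial law already produces an error of order $N_2^{-1/2}$, so the question concerns large times. We show that for $p\ge2$, after a time of order $\log N_2$, the worst error over Lipschitz functions has exact order
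$$N_1^{-1/2}+B(N_2),$$
where $B$ is the stationary bias (Theorem 3.1).

Our main result, Theorem 4.1, is a dichotomy. If the Blackwell measure has full dimension, then $\sqrt K\,B(K)\to0$. Otherwise $\sqrt K\,B(K)$ is bounded below for all $K$, and no division of the budget improves on $N^{-1/4}$. The second case contains every model of our class that satisfies the minorization of [16], which we do not assume. Theorem 3.2 characterizes the polynomial improvements, and Theorems 5.1 and 5.2 give the examples. The lower bounds concern the algorithm of [16]. They do not apply to other estimators, such as multilevel ones [12].

The proof uses an entropy balance of the form of Ruelle's entropy production [23]. With two states, its link with dimension is essentially the formula of Feng and Hu [10]. The use of entropy to detect local uniformity of a measure follows Hochman [15], and our notion of flatness is close to Kittle's "detail" [19]. For Bernoulli convolutions, Breuillard and Varjú [6] showed that a loss of dimension forces a loss of entropy at every scale. We need a statement at every scale for non-conformal projective maps with place-dependent weights, and we obtain it by adding a stationary noise to the filter.

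Section 1 presents the models. Section 2 describes the algorithm and reduces its bias to that of one sampling step. The $\mathbb L^p$ bounds are proved in Section 3 and the dichotomy in Section 4. Section 5 treats two families of examples.

## 1. Feynman-Kac models in finite random media

We begin with an example, then fix notations and define the general model.

### 1.1 Example of a two-state process in a random medium

Let the labels $\Theta_n$ be independent fair signs, and let $0<\lambda<1$. Given the labels, $X_n\in\{0,1\}$ is a Markov chain with
$$\mathbb P(X_n=1\mid X_{n-1},\Theta_n)=\lambda X_{n-1}+(1-\lambda)(2+\Theta_n)/4. \tag{1}$$
All potentials equal $1$. The conditional probability of $\{X_n=1\}$ given the labels converges in law to
$$\frac12+\frac{1-\lambda}{4}\sum_{k\ge0}\pm\lambda^k .$$
The law $\nu_\lambda$ of the random series is a Bernoulli convolution. We will see that its fine structure governs the error of the algorithm.

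### 1.2 Notations

The constants $c,C>0$ and $\rho<1$ may depend on the model and on $p$, but not on time or on the numbers of particles. We write $a\asymp b$ for $cb\le a\le Cb$.

The symbol $\|\cdot\|$ denotes both the total variation norm and the norm of $L^1(\mathbb R^d)$. Shannon entropy, differential entropy and mutual information are written $\mathsf H$, $\mathsf h$ and $\mathsf I$.

For $\psi\in L^1(\mathbb R^d)$, set $\psi_s(x)=s^{-d}\psi(x/s)$ and $\hat\psi(\omega)=\int e^{i\omega\cdot x}\psi(x)\,dx$. The standard Gaussian density is $\mathsf n$. Let $L^1_0$ be the space of real integrable functions with integral zero. Let $\mathcal D\subset L^1_0$ consist of those with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

Fix a real function $\phi$ with $\hat\phi\in C_c^\infty$ and $\hat\phi=1$ near $0$. For $\psi\in C_c^\infty\cap L_0^1$, one has $\psi*(\phi_a-\phi_{1/a})\to\psi$ as $a\to0$. Hence $\mathcal D$ is dense in $L^1_0$.

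For a compactly supported probability $\mu$ on $\mathbb R^d$, let $\mathsf H_j(\mu)$ be its entropy on the dyadic cubes of side $2^{-j}$. Its upper entropy dimension is
$$\dim\mu=\limsup_{j\to\infty}\frac{\mathsf H_j(\mu)}{j\log2}\in[0,d].$$

### 1.3 The model in distribution space

The label space $\mathsf E^\Theta$ is finite with at least two elements, and the state space is $\mathsf E^X=\{0,\dots,d\}$ with $d\ge1$. The following condition holds throughout.

> **(P)** The label transitions $M^\Theta(u,v)$, the state transitions $M_v(i,j)$ and the potentials $G_u(i)$ are strictly positive and do not depend on time.

Identify $\Delta=\mathcal P(\mathsf E^X)$ with a simplex of $\mathbb R^d$ by dropping the coordinate $0$. When the label moves from $u$ to $v$, the quenched law $x\in\Delta$ becomes
$$\varphi_{uv}(x)(j)=\frac{\sum_i x(i)G_u(i)M_v(i,j)}{x(G_u)} .$$
On $\overline{\mathsf E}=\mathsf E^\Theta\times\Delta$, the flow of [8, 16] is
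$$\overline\eta_n=\frac{\overline\eta_0\overline Q^n}{\overline\eta_0\overline Q^n1},\qquad \overline Qf(u,x)=x(G_u)\sum_vM^\Theta(u,v)f(v,\varphi_{uv}(x)).$$
The initial law $\overline\eta_0$ is arbitrary.

Give $\overline{\mathsf E}$ the distance $1_{u\ne v}+|x-y|$. It is equivalent to the distance of [16] when the Zolotarev class consists of the indicators of the states. Set
$$W(\nu,\nu')=\sup_{\operatorname{Lip}f\le1}|\nu f-\nu'f|.$$

Fix $0<\epsilon<\min M_v(i,j)$. Every $\varphi_{uv}$ maps $\Delta$ into $\Delta_\epsilon=\{x:\min_i x(i)\ge\epsilon\}$. Hilbert's metric
$$d_H(x,y)=\log\max_{i,j}\frac{x(i)y(j)}{x(j)y(i)}$$
is equivalent to the Euclidean distance on $\Delta_{\epsilon/2}$. By Birkhoff's theorem [3], there is $\tau\in(0,1)$ such that
$$d_H(\varphi_{uv}(x),\varphi_{uv}(y))\le\tau\,d_H(x,y). \tag{2}$$

## 2. The algorithm and its bias

This section shows that the bias accumulated over an infinite time has the same order as the bias of one sampling step.

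### 2.1 Labeled island particle model

Write $K=N_2$. Let $S_Kf(u,x)=\mathbb Ef(u,\xi)$, where $\xi$ is the empirical measure of $K$ independent draws from $x$. Let $S_\infty$ be the identity.

The algorithm [16, Algorithm 2] starts with $N_1$ independent islands of law $\overline\eta_0S_K$. At each step it selects islands, selects particles within each island, moves the labels and moves the particles. Both selections are multinomial. Let $\tilde\eta_n^{N_1}$ be the empirical measure of the islands. Given the past, the next islands are then independent with law $\Phi(\tilde\eta^{N_1}_n)$, where
$$\Phi(\nu)=\nu\overline QS_K/\nu\overline Q1 .$$
The flow with infinitely many islands is $\eta_n^K=\Phi^n(\overline\eta_0S_K)$, and $\eta_n^\infty=\overline\eta_n$.

On functions that are affine in $x$, the operator $S_K$ is the identity and $\overline Q$ acts by the positive matrix $G_u(i)M^\Theta(u,v)M_v(i,j)$. Thus $\eta^K_n$ and $\overline\eta_n$ agree on these functions. By the Perron-Frobenius theorem, one of them, $H>0$, satisfies $\overline QH=\Lambda H$. Define the Markov kernels
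$$Pf=\frac{\overline Q(Hf)}{\Lambda H},\qquad \hat S_Kf=\frac{S_K(Hf)}H,\qquad P_K=P\hat S_K .$$
Then
$$\Phi^n(\nu)f=\frac{\nu\big(H\,P_K^n(f/H)\big)}{\nu\big(H\,P_K^n(1/H)\big)} . \tag{3}$$

The kernel $P$ moves $(u,x)$ to $(v,\varphi_{uv}(x))$ with a probability $p_{uv}(x)$ that is smooth in $x$ and bounded below by some $p_*>0$. By exchangeability, $\hat S_K$ makes $K$ independent draws, of which $K-1$ have law $x$ and one has law proportional to $x(i)H(u,\delta_i)$. This is the size-biasing used in [1].

### 2.2 Stability uniformly in the island size

The proof below uses a weighted distance in the manner of Hairer and Mattingly [14]. Related results are [20] for exact iterated contractions and [18] for the forgetting of particle filters in total variation.

**Proposition 2.1.** *For all $1\le K\le\infty$ and $n\ge0$, one has $\operatorname{Lip}(P_K^nf)\le C\rho^n\operatorname{Lip}f$.*

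*Proof.* Put $s=K^{-1/2}$. When $K=\infty$, read $s=0$ and $\xi=x$ below. For a fixed label, let $\mathsf L_x$ be the law of the $K$ draws under $\hat S_K$. Independence gives, for $x,y\in\Delta_\epsilon$ and $\delta=d_H(x,y)$,
$$\mathbb E_x|\xi-x|^2\le Cs^2,\qquad 1+\chi^2(\mathsf L_y\mid\mathsf L_x)\le e^{C\delta^2/s^2}. \tag{4}$$
Coupling the draws one by one gives $\operatorname{Lip}(\hat S_Kf)\le C\operatorname{Lip}f$.

Let $R=\hat S_KP$, acting on functions on $\mathsf E^\Theta\times\Delta_\epsilon$. For a constant $a\ge1$ chosen below, set
$$[g]=\sup_{u,\ x\ne y}\frac{|g(u,x)-g(u,y)|}{d_H(x,y)+as}.$$

Couple $\mathsf L_x$ and $\mathsf L_y$ maximally, with empirical measures $\xi,\xi'$. The samples coincide with probability
$$\alpha\ge\frac1{2(1+\chi^2)}\ge\tfrac12e^{-C\delta^2/s^2}.$$
The maps $\varphi_{uv}$ are Lipschitz from $(\Delta,|\cdot|)$ to $(\Delta_\epsilon,d_H)$. By (2) and (4), there is therefore $C_1\ge1$ with
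$$\mathbb E\max_v d_H(\varphi_{uv}(\xi),\varphi_{uv}(\xi'))\le\tau\delta+C_1s .$$
Since the $p_{uv}$ are Lipschitz,
$$|Rg(u,x)-Rg(u,y)|\le\big(\tau\delta+C_1s+as(1-\alpha)\big)[g]+C(\delta+s)\operatorname{osc}g .$$

Take $r=2C_1/(1-\tau)$, $\alpha_0=\frac12e^{-Cr^2}$ and $a=2C_1/\alpha_0$. If $\delta\ge rs$, the coefficient of $[g]$ is at most $\frac{1+\tau}2\delta+as$. If $\delta<rs$, it is at most $\tau\delta+(1-\alpha_0/2)as$. In both cases it is at most $\kappa(\delta+as)$, where $\kappa<1$ does not depend on $K$. Hence
$$[Rg]\le\kappa[g]+C\operatorname{osc}g. \tag{5}$$

Let $R_0$ be defined like $R$, with the new label forced to equal a fixed $v_0$. The same computation gives $[R_0g]\le\kappa[g]$. Moreover $\operatorname{osc}R_0g\le\operatorname{osc}g(v_0,\cdot)\le C[g]$. We have $R^m\ge qR_0^m$ with $q=p_*^m$. Together with (5), this yields
$$\begin{pmatrix}[R^mg]\\ \operatorname{osc}R^mg\end{pmatrix}\le\begin{pmatrix}\kappa^m&C_2\\ C_3q\kappa^m&1-q\end{pmatrix}\begin{pmatrix}[g]\\ \operatorname{osc}g\end{pmatrix},$$
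with $C_2,C_3$ independent of $m$ and $K$. Choose $m$ such that $(1+C_2C_3)\kappa^m<1$. The matrix then has spectral radius less than one. For $|g|_*=[g]+\operatorname{osc}g$, we obtain $|R^ng|_*\le C\rho^n|g|_*$.

We next show that $\operatorname{Lip}(Rg)\le C|g|_*$. Pairs with different labels, and pairs with $\delta\ge s$, are covered by the oscillation and by (5). If $\delta<s$, use
$$|Pg(u,\xi)-Pg(u,x)|\le C(|\xi-x|+s)|g|_* .$$
The Cauchy-Schwarz inequality and (4) give
$$|Rg(u,y)-Rg(u,x)|\le\chi^2(\mathsf L_y\mid\mathsf L_x)^{1/2}\,Cs|g|_*\le C\delta|g|_* .$$
The result follows from $P_K^n=PR^{n-1}\hat S_K$, since $P$ and $\hat S_K$ increase Lipschitz constants by at most a fixed factor. ∎

### 2.3 Reduction to one sampling step

By Proposition 2.1, $P_K$ has a unique invariant law $\pi_K$. Write $\pi=\pi_\infty$. By (3), the probability $\eta^K$ proportional to $H^{-1}\pi_K$ satisfies
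$$W(\eta_n^K,\eta^K)\le C\rho^n. \tag{6}$$

**Definition 2.1.** Write $\overline\eta=\eta^\infty$ and $\mu_u=\overline\eta(\{u\}\times\cdot)$. The *Blackwell measure* is $\mu=\sum_u\mu_u$. The *stationary bias* is $B(K)=W(\eta^K,\overline\eta)$.

Since $\overline\eta\,\overline Q=\Lambda\overline\eta$, each $\mu_v$ is nonzero and is carried by the convex hull of the rows of $M_v$. This hull lies in $\Delta_\epsilon$.

**Proposition 2.2.** *One has $B(K)\asymp W(\overline\eta S_K,\overline\eta)$. In particular $c/K\le B(K)\le C/\sqrt K$.*

*Proof.* Normalize $H$ so that $\overline\eta H=1$. Then $\eta^KH=1$, because $H$ is affine, and
$$\pi=H\overline\eta,\qquad\pi_K=H\eta^K,\qquad\pi P_K=\pi\hat S_K=H\cdot(\overline\eta S_K).$$
As $H$ and $1/H$ are Lipschitz, it suffices to prove that $W(\pi_K,\pi)\asymp W(\pi P_K,\pi)$. This follows from Proposition 2.1 and the identities
$$\pi_K-\pi=\sum_{n\ge0}(\pi P_K-\pi)P_K^n,\qquad \pi P_K-\pi=(\pi-\pi_K)P_K+(\pi_K-\pi).$$

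The upper bound on $B$ comes from $\mathbb E|\xi-x|\le C/\sqrt K$. For the lower bound, take $f(u,x)=|x|^2$. Then $S_Kf-f=\operatorname{tr}\Sigma(x)/K$, where $\Sigma(x)=\operatorname{diag}(x)-xx^T$ is uniformly positive definite on $\Delta_\epsilon$. ∎

## 3. $\mathbb L^p$ bounds

We now study the error
$$\mathcal E_n(N_1,N_2)=\sup_{\operatorname{Lip}f\le1}\big\|\tilde\eta_n^{N_1}f-\overline\eta_nf\big\|_{\mathbb L^p},$$
which, up to normalization, is the quantity bounded in [16, Theorem 3.2].

### 3.1 Two-sided bound

**Theorem 3.1.** *Assume (P) and let $2\le p<\infty$. For all $N_1,N_2\ge1$ and all $n\ge C\log(2N_2)$,*
$$\mathcal E_n(N_1,N_2)\asymp N_1^{-1/2}+B(N_2).$$

*Proof.* We use the standard decomposition of [8]. Let $\operatorname{Lip}f\le1$, and set
$$g_m=HP_K^m(1/H),\qquad f_m=P_K^m(f/H)/P_K^m(1/H).$$
Then $c\le g_m\le C$, and Proposition 2.1 gives $\operatorname{osc}f_m\le C\rho^m$.

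Put $\nu_0=\eta_0^K$ and $\nu_q=\Phi(\tilde\eta^{N_1}_{q-1})$ for $q\ge1$. Let $b_q=\Phi^{n-q}(\nu_q)f$. By (3), $b_q$ is an average of $f_{n-q}$, and
$$\tilde\eta_n^{N_1}f-\eta_n^Kf=\sum_{q=0}^n\frac{(\tilde\eta_q^{N_1}-\nu_q)\big(g_{n-q}(f_{n-q}-b_q)\big)}{\tilde\eta_q^{N_1}(g_{n-q})}.$$
By the conditional Marcinkiewicz-Zygmund inequality, the $q$-th term has $\mathbb L^p$ norm at most $C\rho^{n-q}N_1^{-1/2}$. With (6), this gives
$$|\mathcal E_n-B(N_2)|\le CN_1^{-1/2}+C\rho^n .$$
Since $B(N_2)\ge c/N_2$, the last term is at most $B(N_2)/2$ for the stated times. This proves the upper bound, and also $B(N_2)\le2\mathcal E_n+CN_1^{-1/2}$.

Finally, take for $f$ the indicator of one label. Given the past, $N_1\tilde\eta_n^{N_1}f$ is binomial with parameter in $[c,1-c]$. Hence $\mathcal E_n\ge cN_1^{-1/2}$, and the lower bound follows. ∎

### 3.2 Polynomial rates

Write $\Box_tg(x)=g(x+t)-2g(x)+g(x-t)$. Set $\Omega_u(t)=\sup|\mu_u(\Box_tg)|$, where the supremum is over the $1$-Lipschitz functions on $\mathbb R^d$.

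**Proposition 3.1.** *Let $s=K^{-1/2}$. For every $\psi\in\mathcal D$ and every label $u$,*
$$\|\mu_u*\psi_s\|\le C_\psi\sqrt K\,B(K). \tag{7}$$
*Moreover,*
$$B(K)\le C\sum_u\int e^{-c|w|^2}\Omega_u(sw)\,dw+Cs^2. \tag{8}$$

*Proof.* We use [5, Theorem 1]. For independent copies of a centered isotropic vector $\zeta\in\mathbb R^d$, the normalized sum of $K$ terms is within quadratic Wasserstein distance $C_d(\mathbb E|\zeta|^4/K)^{1/2}$ of the standard Gaussian law.

Let $k_x$ be the centered Gaussian density with covariance $\Sigma(x)$. For $f$ Lipschitz on $\mathbb R^d$, we get, uniformly in $x\in\Delta_\epsilon$,
$$S_Kf(x)=\int f(x+sw)k_x(w)\,dw+O(s^2\operatorname{Lip}f). \tag{9}$$
Fix a smooth cutoff $\chi_0$ that equals $1$ on $\Delta_\epsilon$ and has compact support in the interior of $\Delta$.

*Proof of (7).* Define real functions $r^y$ by
$$\widehat{r^y}=\chi_0(y)\,\hat\psi/(\hat k_y-1).$$
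The map $y\mapsto r^y$ is smooth and compactly supported, with values in the Schwartz space. For $x\in\Delta_\epsilon$, it satisfies $r^x*k_x-r^x=\psi$.

Given a measurable $g$ with $|g|\le1$, set
$$F(y,z)=s\int g(z+sw)r^y(w)\,dw,\qquad f(y)=F(y,y).$$
Then $|F|+|\nabla_yF|\le C_\psi s$ and $|\nabla_zF|\le\|\nabla r^y\|\le C_\psi$. So $f$ is bounded and Lipschitz, uniformly in $s$ and $g$. Also $f(x+sw)=F(x,x+sw)+O(s^2|w|)$. By (9),
$$S_Kf(x)-f(x)=s\int g(x+sw)\psi(w)\,dw+O(s^2).$$

Integrate against $\mu_u$, and apply Proposition 2.2 to the test function $1_{\{u\}}\otimes f$. Taking the supremum over $g$ gives $s\|\mu_u*\psi_s\|\le C_\psi(B(K)+s^2)$. Since $s^2\le CB(K)$, this is (7).

*Proof of (8).* The kernel $S_K$ preserves labels, so we treat one label at a time. Subtract a constant from the test function and extend it to a function $f$ on $\mathbb R^d$ with $|f|\le C$ and $\operatorname{Lip}f\le1$.

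Put $a_w(x)=\chi_0(x)k_x(w)$, whose $C^2$ norm in $x$ is at most $Ce^{-c|w|^2}$. By (9) and the symmetry of $k_x$,
$$\mu_u(S_Kf-f)=\frac12\int\mu_u(a_w\Box_{sw}f)\,dw+O(s^2).$$
For any function $a$,
$$\Box_t(af)(x)-a(x)\Box_tf(x)=\big(a(x+t)-a(x)\big)\big(f(x+t)-f(x-t)\big)+f(x-t)\Box_ta(x).$$
Therefore
$$|\mu_u(a_w\Box_{sw}f)|\le Ce^{-c|w|^2}\big(\Omega_u(sw)+s^2|w|^2\big).$$
Proposition 2.2 concludes the proof. ∎

**Theorem 3.2.** *Assume (P) and let $0<\beta<1$. Then $B(K)=O(K^{-(1+\beta)/2})$ if and only if, for some $C$,*
$$\|\mu_u(\cdot-t)-\mu_u\|\le C|t|^\beta\quad\text{for all labels }u\text{ and all }t\in\mathbb R^d. \tag{10}$$
*If (10) holds with $\beta=1$, then $B(K)\asymp1/K$.*

*Proof.* The function $\Box_tg$ is the difference between $g(\cdot+t)-g$ and one of its translates. Hence $\Omega_u(t)\le|t|\,\|\mu_u(\cdot-t)-\mu_u\|$. By (8), condition (10) implies the stated bound for $0<\beta\le1$. When $\beta=1$, Proposition 2.2 gives the matching lower bound.

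Conversely, let $\psi=\phi-\phi_2\in\mathcal D$. In the sense of distributions,
$$\mu_u=\mu_u*\phi+\sum_{j\ge1}\mu_u*\psi_{2^{-j}} .$$
By (7) with $K=4^j$, the $j$-th term has $L^1$ norm at most $C2^{-j\beta}$. By Bernstein's inequality, its gradient has $L^1$ norm at most $C2^{j(1-\beta)}$. The left side of (10) is thus at most
$$C\sum_{j\ge0}2^{-j\beta}\min(1,2^j|t|)\le C|t|^\beta. \qquad ∎$$

## 4. Asymptotic analysis of the bias

This section decides when $B(K)$ is of smaller order than $K^{-1/2}$. No regularity of $\mu$ is assumed.

### 4.1 Flat measures

**Definition 4.1.** Let $\mathcal S\subset(0,1]$ accumulate at $0$. A finite measure $\nu$ on $\mathbb R^d$ is *flat along $\mathcal S$* if $\|\nu*\psi_s\|\to0$ as $s\to0$ in $\mathcal S$, for every $\psi\in L_0^1$. It is *flat* if this holds with $\mathcal S=(0,1]$.

By density, it suffices to check the condition for $\psi\in\mathcal D$. For random variables indexed by $s$, the symbol $\approx$ means that the total variation distance between their laws tends to zero along $\mathcal S$.

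**Proposition 4.1.** *Let $\nu$ be flat along $\mathcal S$.*

1. *Every finite measure $\nu'\ll\nu$ is flat along $\mathcal S$.*
2. *Let the law of $X$ be absolutely continuous with respect to $\nu$, and let $\vartheta$ take finitely many values. If $U$ and $U'$ have conditional Lebesgue densities given $(\vartheta,X)$, then $(\vartheta,X+sU)\approx(\vartheta,X+sU')$.*

*Proof.* Consider the functions $\Psi\in L^1(\nu\otimes dw)$ with $\int\Psi(x,w)\,dw=0$ for almost every $x$. Set
$$T_s\Psi(y)=s^{-d}\int\Psi\big(x,(y-x)/s\big)\,\nu(dx).$$
The operators $T_s$ have norm at most one, with values in $L^1(\mathbb R^d)$.

Suppose that $\Psi=a\otimes\psi$, with $a$ bounded and Lipschitz and $\psi\in L^1_0$ compactly supported. Then $\|T_s\Psi-a\cdot(\nu*\psi_s)\|=O(s)$, so $\|T_s\Psi\|\to0$ along $\mathcal S$. Such products span a dense subspace, so the convergence holds for every $\Psi$.

For the first claim, take $\Psi=(d\nu'/d\nu)\otimes\psi$. For the second, fix a value of $\vartheta$ and take the difference of the densities of $(X,U)$ and $(X,U')$ on that event. ∎

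**Proposition 4.2.** *Let $Z$ be uniform on $[-1,1]^d$ or nondegenerate Gaussian, and let $V_s$ be independent of $Z$. Suppose that $\mathsf I(Z;V_s+sZ)\to0$ along $\mathcal S$. Then $\|\operatorname{Law}(V_s)*\psi_s\|\to0$ along $\mathcal S$ for every $\psi\in L^1_0$.*

*Proof.* Put $D_s(w)=\|\operatorname{Law}(V_s+sw)-\operatorname{Law}(V_s)\|$. Pinsker's inequality gives $\mathbb ED_s(Z-Z')\to0$, where $Z'$ is an independent copy of $Z$. The density of $Z-Z'$ is bounded below on $[-1,1]^d$, so the integral of $D_s$ over this cube tends to zero.

Average the inequality $D_s(w)\le D_s(w-z)+D_s(z)$ over $z\in[-\frac12,\frac12]^d$. This shows that $D_s(w)\to0$ for $w\in[-\frac12,\frac12]^d$, hence for all $w$ by subadditivity. Finally,
$$\|\operatorname{Law}(V_s)*\psi_s\|\le\int|\psi(w)|D_s(w)\,dw\to0. \qquad ∎$$

We also use two elementary facts about entropy.

**(E1)** Let $\mathsf P$ be the joint law of a pair and $\mathsf P_0$ the product of its marginals. The mutual information is at most $C\big(\|\mathsf P-\mathsf P_0\|\,\chi^2(\mathsf P\mid\mathsf P_0)\big)^{1/2}$. This follows from $t\log t-t+1\le C|t-1|^{3/2}$ and the Cauchy-Schwarz inequality.

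**(E2)** Let $\vartheta$ take values in a fixed finite set and $Y$ in a Polish space. As a function of the joint law, $\mathsf H(\vartheta\mid Y)$ is weakly upper semicontinuous, and uniformly continuous in total variation. Indeed, it is the infimum of $\mathbb E[-\log q(\vartheta\mid Y)]$ over continuous positive kernels $q$. Mixing $q$ with a proportion $b$ of the uniform law costs at most $-\log(1-b)$ and makes the integrands uniformly bounded.

### 4.2 The dimension criterion

Let $(\theta_n,x_n)_{n\in\mathbb Z}$ be the stationary chain with kernel $P$. The law of $x_n$ is equivalent to $\mu$. Write $\varphi_n=\varphi_{\theta_{n-1}\theta_n}$, and let $A_n=D\varphi_n(x_{n-1})$ be its Jacobian matrix.

If all the $M_v$ are invertible, each $\varphi_{uv}$ is a projective diffeomorphism near $\Delta$. In that case we set
$$\mathsf e=-\mathbb E\log|\det A_1|-\mathsf H(\theta_1\mid\theta_0,x_0)+\mathsf H(\theta_0\mid\theta_1,x_1).$$

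**Theorem 4.1.** *Under (P), the following are equivalent.*

1. $\liminf_{K\to\infty}\sqrt K\,B(K)=0$.
2. $\lim_{K\to\infty}\sqrt K\,B(K)=0$.
3. $\dim\mu=d$.
4. *All the $M_v$ are invertible and $\mathsf e=0$.*

*Proof.* Let (F) be the statement that $\mu$ is flat, and (F′) the statement that $\mu$ is flat along some $\mathcal S$. We prove
$$(1)\Rightarrow(\mathrm F'),\quad(3)\Rightarrow(\mathrm F'),\quad(\mathrm F')\Rightarrow(4)\Rightarrow(\mathrm F),\quad(\mathrm F)\Rightarrow(2),\quad(\mathrm F)\Rightarrow(3),$$
where the numbers refer to the four conditions. Since the second condition implies the first, this suffices.

*Step 1: bias and flatness.* The first condition implies (F′) by (7).

Assume (F), and fix $w\in\mathbb R^d$ and $b>0$. Replacing a $1$-Lipschitz function $g$ by $g*\mathsf n_{bs}$ changes $\Box_{sw}g$ by at most $Cbs$. Moreover,
$$\mu_u\big(\Box_{sw}(g*\mathsf n_{bs})\big)=s\int w\cdot\nabla g(y)\,(\mu_u*\psi_s)(y)\,dy,$$
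where
$$\psi=\int_{-1}^1\operatorname{sgn}(r)\,\mathsf n_b(\cdot-rw)\,dr\in L^1_0 .$$
Each $\mu_u$ is flat by Proposition 4.1. Letting $s\to0$ and then $b\to0$ gives $\Omega_u(sw)=o(s)$. Since $\Omega_u(sw)\le2s|w|$, dominated convergence in (8) proves the second condition.

*Step 2: dimension and flatness.* Let $X\sim\mu$, and let $\Gamma,\Gamma'$ be standard Gaussian vectors, all three independent. Put $g(s)=\mathsf h(X+s\Gamma)$. For $s=2^{-j}$, let $J$ be the dyadic cube of side $s$ containing $X$. Then
$$g(s)=\mathsf h(X+s\Gamma\mid J)+\mathsf H(J)-\mathsf H(J\mid X+s\Gamma)=d\log s+\mathsf H_j(\mu)+O(1),$$
by the usual entropy bounds in terms of second moments. Also,
$$g(2s)-g(s)=\mathsf I(\Gamma';X+s\Gamma+\sqrt3\,s\Gamma')\ge0 .$$
Calling this quantity $I_k$ when $s=2^{-k}$, we obtain
$$\frac1j\sum_{k=1}^jI_k=d\log2-\frac{\mathsf H_j(\mu)}j+O(1/j). \tag{11}$$

If $\dim\mu=d$, a subsequence of $(I_k)$ tends to zero. Along it, Proposition 4.2 gives $\|\mu*(\mathsf n*\psi)_s\|\to0$ for all $\psi\in L_0^1$. Every element of $\mathcal D$ has the form $\mathsf n*\psi$, so (F′) holds.

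Conversely, assume (F). Proposition 4.1 gives $X+s(\Gamma+\sqrt3z)\approx X+2s\Gamma$ for every $z$. Hence the total variation factor in (E1) tends to zero for the pair that defines $I_k$. By data processing, the $\chi^2$ factor is at most that of the Gaussian pair $(\Gamma',\Gamma+\sqrt3\Gamma')$, which is finite. Thus $I_k\to0$, and (11) gives $\dim\mu=d$.

*Step 3: singular transitions.* If $M_v$ is singular, $\mu_v$ is carried by an affine hyperplane. Let $\psi$ be the difference of two probability densities supported on opposite sides of the parallel hyperplane through $0$. Then $\|\mu_v*\psi_s\|=2\mu_v(\Delta)>0$ for all $s$, so (F′) fails by Proposition 4.1. From now on, all the $M_v$ are invertible.

*Step 4: an entropy identity for a noisy filter.* Let $(Z_n)$ be independent uniform vectors on $[-1,1]^d$, independent of the chain. Consider
$$Y_n=\varphi_n(Y_{n-1})+sZ_n .$$
For small $s$, translation by $sZ_n$ maps $\Delta_\epsilon$ into $\Delta_{\epsilon/2}$, with Lipschitz constant $1+O(s)$ for $d_H$. By (2), the recursion is then a uniform contraction of $\Delta_{\epsilon/2}$. It has a stationary solution, which is a function of $(\theta_k,Z_k)_{k\le n}$ and satisfies $|Y_n-x_n|\le Cs$.

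By (2) again, products of $k$ consecutive matrices $A_n$ have norm at most $C\tau^k$. So the equation $U_n=A_nU_{n-1}+Z_n$ has a bounded stationary solution. The remainder $Y_n-x_n-sU_n$ obeys the same linear recursion with a forcing term $O(s^2)$. Therefore
$$Y_n=x_n+sU_n+O(s^2). \tag{12}$$

Put $\vartheta=(\theta_0,\theta_1)$, $V_s=\varphi_1(Y_0)$ and
$$\iota(s)=\mathsf I(Z_1;\vartheta,Y_1)=\mathsf h(Y_1\mid\vartheta)-\mathsf h(V_s\mid\vartheta).$$
These entropies are finite, because the densities are bounded and compactly supported. A change of variables and the chain rule give
$$\begin{aligned}
\mathsf h(V_s\mid\vartheta)&=\mathsf h(Y_0\mid\vartheta)+\mathbb E\log|\det D\varphi_1(Y_0)|,\\
\mathsf h(Y_0\mid\vartheta)&=\mathsf h(Y_0\mid\theta_0)-\mathsf H(\theta_1\mid\theta_0)+\mathsf H(\theta_1\mid\theta_0,Y_0),\\
\mathsf h(Y_1\mid\vartheta)&=\mathsf h(Y_1\mid\theta_1)-\mathsf H(\theta_0\mid\theta_1)+\mathsf H(\theta_0\mid\theta_1,Y_1).
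\end{aligned}$$
By stationarity, the first two terms on the right are the same in the last two lines. By the Markov property,
$$\mathbb P(\theta_1=v\mid\theta_0,Y_0)=\mathbb E[p_{\theta_0v}(x_0)\mid\theta_0,Y_0]=p_{\theta_0v}(x_0)+O(s).$$
Consequently,
$$\iota(s)=\mathsf e+\mathsf H(\theta_0\mid\theta_1,Y_1)-\mathsf H(\theta_0\mid\theta_1,x_1)+o(1). \tag{13}$$
The semicontinuity in (E2) now gives
$$0\le\limsup_{s\to0}\iota(s)\le\mathsf e. \tag{14}$$

*Step 5: (F′) implies $\mathsf e=0$.* Let $\mu$ be flat along $\mathcal S$. Let $\mathcal G$ be generated by the whole chain and by $(Z_k)_{k<0}$. Given $\mathcal G$, the vector $(V_s-x_1)/s$ is the image of $Z_0$ under the injective map
$$z\mapsto\big(\varphi_1(\varphi_0(Y_{-1})+sz)-x_1\big)/s .$$
By (12), these maps converge in $C^1$ on bounded sets to the invertible affine map $z\mapsto A_1(A_0U_{-1}+z)$. Their Jacobians are uniformly bounded away from zero.

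The conditional density $\mathsf p_s$ of $(V_s-x_1)/s$ is therefore bounded by $C$ and supported in a fixed ball. By the change of variables formula and Scheffé's lemma, it converges in $L^1$ to the conditional density of $A_1U_0$.

Let $Z'$ be a copy of $Z_1$ independent of everything else. For every $z$, this convergence and Proposition 4.1 give
$$(\vartheta,V_s+sz)\approx\big(\vartheta,x_1+s(A_1U_0+z)\big)\approx(\vartheta,x_1+sZ').$$
Integrating over $z$,
$$(Z_1,\vartheta,Y_1)\approx(Z_1,\vartheta,x_1+sZ'). \tag{15}$$

Apply (E1) to the pair formed by $Z_1$ and $(\vartheta,Y_1)$. The total variation factor tends to zero by (15). To bound the other factor, adjoin $\mathcal G$ to the second member of the pair. If $\mathsf q$ is the density of $Z_1$, data processing gives
$$1+\chi^2\le\mathbb E\iint\frac{\mathsf q(z)\,\mathsf p_s(y-z)^2}{(\mathsf p_s*\mathsf q)(y)}\,dz\,dy\le C .$$
Indeed, the inner integral is at most $\sup\mathsf p_s$ and vanishes outside a fixed ball. Hence $\iota(s)\to0$ along $\mathcal S$.

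On the other hand, (15), (E2) and data processing give, along $\mathcal S$,
$$\mathsf H(\theta_0\mid\theta_1,Y_1)=\mathsf H(\theta_0\mid\theta_1,x_1+sZ')+o(1)\ge\mathsf H(\theta_0\mid\theta_1,x_1)+o(1).$$
By (13), $\mathsf e\le0$. By (14), $\mathsf e=0$.

*Step 6: $\mathsf e=0$ implies (F).* By (14), $\mathsf I(Z_1;V_s+sZ_1)\le\iota(s)\to0$ as $s\to0$, now along all scales. Fix $\psi\in\mathcal D$ and $L>1$. Proposition 4.2, applied to $\psi_L$, gives $\|\operatorname{Law}(V_s)*\psi_{Ls}\|\to0$. Since $|V_s-x_1|\le Cs$,
$$\|\operatorname{Law}(V_s)*\psi_{Ls}-\operatorname{Law}(x_1)*\psi_{Ls}\|\le C\|\nabla\psi\|/L .$$
Thus $\limsup_{t\to0}\|\operatorname{Law}(x_1)*\psi_t\|\le C\|\nabla\psi\|/L$ for every $L$. The law of $x_1$ is flat, and so is $\mu$ by Proposition 4.1. ∎

We can now optimize the division of the budget. For $2\le p<\infty$, set
$$\mathcal E^*(N)=\min_{N_1N_2\le N}\ \limsup_{n\to\infty}\mathcal E_n(N_1,N_2).$$

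**Corollary 4.1.** *Assume (P). If $\dim\mu=d$, then $\mathcal E^*(N)=o(N^{-1/4})$ and $\mathcal E^*(N)\ge cN^{-1/3}$. If $\dim\mu<d$, then for $n\ge C\log(2N_2)$,*
$$\mathcal E_n(N_1,N_2)\asymp N_1^{-1/2}+N_2^{-1/2},\qquad\mathcal E^*(N)\asymp N^{-1/4}.$$
*The second case holds if some $M_v$ is singular, if $|\mathsf E^\Theta|\,\tau^d<1$, or if the minorization $(\overline M)_m$ of [16] is satisfied.*

*Proof.* The rates follow from Theorems 3.1 and 4.1 and from $B(K)\ge c/K$. To obtain $o(N^{-1/4})$, take $N_2\sim b\sqrt N$ and let $b\to0$ after $N\to\infty$.

A singular $M_v$ is covered by Theorem 4.1. If all the $M_v$ are invertible, the bound on products of the $A_n$ gives $-\mathbb E\log|\det A_1|\ge d\log(1/\tau)$. Hence $\mathsf e\ge-\log(|\mathsf E^\Theta|\tau^d)$.

Finally, let $\overline M=\overline Q/\overline Q1$. The minorization requires $\overline M^m(z,\cdot)\ge c\,\overline M^m(z',\cdot)$ for all $z,z'\in\overline{\mathsf E}$. These measures then have a common finite support, which carries $\overline\eta$. So $\dim\mu=0$. ∎

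## 5. Examples of application

We first return to model (1). There, $\mu$ and each normalized $\mu_u$ are affine images of $\nu_\lambda$. This measure is exact dimensional [10], so its entropy dimension equals its Hausdorff dimension. We use the following known facts, most of which are surveyed in [26].

- If $\lambda<1/2$, then $\nu_\lambda$ is singular and has dimension less than one. The same holds if $1/\lambda\in(1,2)$ is a Pisot number [9, 11].
- If $\lambda\in(1/2,1)$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, then $\dim\nu_\lambda=1$. This is due to Hochman [15] for algebraic $\lambda$ and to Varjú [27] for transcendental $\lambda$.
- For $\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero, $\nu_\lambda$ has a density with a fractional derivative in some $L^q$, $q>1$ [24, 25].
- If $1/\lambda$ is a Salem number, $\hat\nu_\lambda$ has no power decay [21, Section 5].

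**Theorem 5.1.** *Consider model (1).*

1. *If $\lambda<1/2$, or if $1/\lambda\in(1,2)$ is a Pisot number such as the golden ratio, then $B(K)\asymp K^{-1/2}$. Moreover, a single Lipschitz function $f$ satisfies $\limsup_K\sqrt K\,|\eta^Kf-\overline\eta f|>0$.*
2. *If $\lambda\in(1/2,1)$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, then $B(K)=o(K^{-1/2})$. This covers every rational and every transcendental $\lambda\in(1/2,1)$.*
3. *For $\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero, $B(K)=O(K^{-\gamma})$ for some $\gamma=\gamma(\lambda)>1/2$. No such $\gamma$ exists when $1/\lambda$ is a Salem number.*
4. *If $\lambda=2^{-1/k}$ for an integer $k\ge1$, then $B(K)\asymp1/K$.*

*Proof.* The rates in the first two cases follow from Theorem 4.1.

The third case follows from Theorem 3.2. A compactly supported density with a fractional derivative in $L^q$ satisfies (10) for some $\beta>0$, and (10) implies power decay of the Fourier transform.

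In the fourth case, the terms of the series with index divisible by $k$ form an independent summand that is uniform on $[-2,2]$. So (10) holds with $\beta=1$.

It remains to find the function $f$ in the first case. Here $H=1$. Run the chains with kernels $P$ and $P_K$ on the same labels. At each step their difference is multiplied by $\lambda$ and receives a martingale increment of variance at most $1/(4K)$. In the limit we obtain a triple $(\theta,x,\xi)$ with
$$(\theta,x)\sim\overline\eta,\qquad(\theta,\xi)\sim\eta^K,\qquad\mathbb E|\xi-x|^2\le C/K .$$
Set $g_K(v,t)=\sqrt K\,\mathbb E[1_{\theta=v}(1_{\xi>t}-1_{x>t})]$. For every Lipschitz $f$,
$$\sqrt K(\eta^Kf-\overline\eta f)=\sum_v\int_0^1\partial_tf(v,t)\,g_K(v,t)\,dt . \tag{16}$$
In particular $\sum_v\int|g_K|\ge\sqrt K\,B(K)\ge c$.

Suppose that (16) tends to zero for every $f$. Then $g_K\to0$ weakly in $L^1$, so $(g_K)$ is uniformly integrable by the Dunford-Pettis theorem. Given $b>0$, the singularity of $\mu$ provides a compact Lebesgue-null set of $\mu$-mass at least $1-b$. Uniform integrability provides an open neighborhood $O$ of this set with $\sup_K\sum_v\int_O|g_K|\le b$. Outside $O$,
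$$\sum_v\int_{O^c}|g_K|\le\sqrt K\,\mathbb E\big[|\xi-x|\,1_{[x,\xi]\not\subset O}\big]\le C(b+o(1))^{1/2},$$
where $[x,\xi]$ is the segment joining the two points. For small $b$, this contradicts the lower bound on $\sum_v\int|g_K|$. ∎

The second family shows that every exponent allowed by Proposition 2.2 is attained.

**Theorem 5.2.** *For every $\gamma\in[1/2,1]$, there is a model satisfying (P), with two states and at most five labels, such that*
$$B(K)\asymp K^{-\gamma},\qquad\mathcal E^*(N)\asymp N^{-\gamma/(1+2\gamma)} .$$

*Proof.* The second estimate follows from the first by Theorem 3.1, with $N_1\asymp N_2^{2\gamma}$. The endpoints are given by Theorem 5.1.

Let $\gamma=(1+\beta)/2$ with $0<\beta<1$, and put $a=(1+3^{1-\beta})/4\in(1/2,1)$. Take independent labels in $\{0,\dots,4\}$ with probabilities
$$\tfrac13\,(a,\ 1-a,\ 1,\ 1-a,\ a).$$
Set $G=1$ and $M_v(i,1)=i/3+(v+1)/9$. Then $\mu$ and each normalized $\mu_v$ are affine images of the law $\sigma$ of $\sum_{k\ge1}3^{-k}\Theta_k$. The generating function of a label is
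$$m(z)=\tfrac13(1+z+z^2)\,q(z),\qquad q(z)=a-(2a-1)z+az^2 .$$

*Upper bound.* The integer $\sum_{k=1}^j3^{j-k}\Theta_k$ has generating function $\prod_{k=0}^{j-1}m(z^{3^k})$, and
$$(1-z)\prod_{k=0}^{j-1}m(z^{3^k})=3^{-j}(1-z^{3^j})\prod_{k=0}^{j-1}q(z^{3^k}).$$
The absolute values of the coefficients on the right have sum at most $2\cdot3^{-j}(4a-1)^j=2\cdot3^{-j\beta}$. Convolving with the rest of the series gives
$$\|\sigma(\cdot-3^{-j})-\sigma\|\le2\cdot3^{-j\beta}.$$
Expand a general $t$ in base $3$, and use subadditivity and the weak lower semicontinuity of the norm. This proves (10), and Theorem 3.2 gives $B(K)\le CK^{-\gamma}$.

*Lower bound.* We have $\hat\sigma(\omega)=\prod_{k\ge1}m(e^{i\omega/3^k})$ and $m(-1)=3^{-\beta}$. Hence $\hat\sigma(3^j\pi)=3^{-j\beta}\hat\sigma(\pi)$. For $0\le t\le\pi/3$,
$$|m(e^{it})|=\tfrac13(1+2\cos t)(2a\cos t-2a+1)\ge\tfrac23(1-a)>0 .$$
Since also $m(e^{it})=1+O(t)$, the product $\hat\sigma(\pi)$ is nonzero.

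For every large $K$, there is therefore $\omega\in[\sqrt K,3\sqrt K]$ with $|\hat\mu(\omega)|\ge cK^{-\beta/2}$. Choose $\psi\in\mathcal D$ with $\hat\psi=1$ on $[1,3]$. By (7),
$$cK^{-\beta/2}\le|\hat\mu(\omega)|\le\|\mu*\psi_{1/\sqrt K}\|\le C\sqrt K\,B(K).$$
The finitely many remaining values of $K$ are covered by $B(K)>0$. ∎
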